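# A Short Proof that Personalized PageRank Recovers Well-Conditioned Density Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Green, Balakrishnan and Tibshirani showed that Personalized PageRank (PPR), suitably tuned and seeded on a neighborhood graph of fixed radius, separates a sufficiently well-conditioned density cluster from all other clusters. We give a short proof that starts from the geometric assumptions. One matrix identity controls the PPR vector both inside and outside the cluster, and replaces the leakage and soakage expansions. We also prove the cut and mixing time bounds that the theorem needs. Apart from textbook facts, we quote only the Poincaré inequality for convex sets.

## 1 Introduction

This paper concerns local clustering: finding the group of data points to which a given seed belongs. PPR ranks the points by the distribution of a randomly stopped walk from the seed. When the data are sampled from a density, one hopes that every point of the seed's high-density region outranks every point of the other such regions.

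Theorem 4 of the manuscript [1] asserts this for well-conditioned clusters and for seeds making up half the volume. Its proof has two layers. The first bounds the PPR vector entrywise, using two lemmas of Zhu, Lattanzi and Mirrokni [4] and two expansions of the walk by its exit time. The second consists of separate theorems on the normalized cut and the mixing time. We give short proofs of both layers.

The text of [1] contains the proof of its Theorem 4 but not the statement. We therefore take the hypotheses from the public version of that result, Theorem 2 of Green, Balakrishnan and Tibshirani [2], with the clarifications in Remarks 1 and 2. We prove the conclusion both for the raw PPR vector, as in [1], and for the degree-normalized vector, as in [2].

## 2 Background and related work

### 2.1 PPR on a neighborhood graph

Let $X$ consist of $n$ independent points from a distribution $\mathbb P$ on $\mathbb R^d$ with density $f$. The graph $G_{n,r}$ joins distinct points at distance at most $r$. Isolated vertices play no role and are discarded.

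For a graph $G$ with adjacency matrix $A$ and degree matrix $D$, let $W=(I+D^{-1}A)/2$. The PPR vector with seed $v$ and parameter $\alpha\in(0,1)$ is the probability row vector
$$p_v=\alpha e_v+(1-\alpha)p_vW=\alpha\sum_{t\ge0}(1-\alpha)^te_vW^t. \tag{1}$$
A *sweep cut* is a set $\{u:p_v(u)/\deg(u)>\beta\}$, or $\{u:p_v(u)>\beta\}$ in the raw version. The algorithm tries the thresholds $\beta$ in a given interval and returns the sweep cut $\widehat C$ of least normalized cut.

For a vertex set $S$, the *cut edges* are those joining $S$ to its complement, and $\operatorname{cut}(S)$ is their number. Put $\operatorname{vol}(S)=\sum_{u\in S}\deg(u)$ and $\Phi(S)=\operatorname{cut}(S)/\operatorname{vol}(S)$. This ratio never exceeds the normalized cut, and equals it when $S$ has at most half the total volume.

A tilde refers to the induced subgraph $\widetilde G=G[S]$. Its stationary distribution is $\widetilde\pi(u)=\widetilde{\deg}(u)/\widetilde{\operatorname{vol}}(S)$, and its mixing time is
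$$\tau_\infty(\widetilde G)=\min\{t:\widetilde W^t(v,u)\ge\widetilde\pi(u)/2\ \text{ for all }u,v\in S\}.$$
The definition in [2] has $3/4$ in place of $1/2$, so any upper bound on that mixing time also bounds this one.

### 2.2 Estimation of density clusters

The *clusters* at level $\lambda>0$ are the connected components of $\{f\ge\lambda\}$. Write $\mathcal C[X]=\mathcal C\cap X$. An estimate $\widehat C$ *recovers* the cluster $\mathcal C$ if
$$\mathcal C[X]\subseteq\widehat C\quad\text{and}\quad\widehat C\cap\mathcal C'[X]=\emptyset\ \text{ for every cluster }\mathcal C'\ne\mathcal C. \tag{2}$$
It is *consistent* if the probability of (2) tends to one.

### 2.3 Related work

Andersen, Chung and Lang [5] select good seeds by averaging and Markov's inequality, as we do. The comparison with PPR on the induced subgraph, and the constant $4/5$ below, come from [4, Lemmas 3.1 and 3.2]. From [1] we keep the observation that one step of the walk turns a bound on total mass into an entrywise bound. We apply it once, inside the standard resolvent identity, and obtain both inequalities together.

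The mixing analysis in [2] builds on conductance bounds for geometric random walks, including the Lovász–Simonovits method of avoiding a start penalty. The journal version [3] develops a more general theory in terms of population normalized cut, conductance and local spread, which we do not reprove. We use no conductance estimates. We bound the spectral gap by extending a graph function to the continuum and smoothing it, a device of Burago, Ivanov and Kurylev [6] and García Trillos et al. [7]. Two steps of the walk at each end then remove the start penalty.

Our cut bound follows the outline in [2], and uses Kneser's inequality for parallel sets [8], whose short proof we include.

## 3 Main result

### 3.1 Preliminaries

Let $\nu$ be Lebesgue measure, $B(x,s)$ the closed ball, and $\nu_d=\nu(B(0,1))$. Fix a cluster $\mathcal C$ and $\sigma>0$, and put $\mathcal C_\sigma=\{x:\operatorname{dist}(x,\mathcal C)\le\sigma\}$. We assume the following.

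- **(A1) Bounded density.** On $\mathcal C_\sigma$ we have $0<\lambda_\sigma\le f\le\Lambda_\sigma<\infty$.
- **(A2) Low noise.** For some $c_0>0$ and $\gamma\in[0,1]$, we have $f(x)\le\lambda_\sigma-c_0\operatorname{dist}(x,\mathcal C_\sigma)^\gamma$ whenever $0<\operatorname{dist}(x,\mathcal C_\sigma)\le\sigma$.
- **(A3) Lipschitz embedding.** There are a convex set $\mathcal K\subset\mathbb R^d$ of diameter $\rho<\infty$ and a measure-preserving $L$-Lipschitz map $g$ of $\mathcal K$ onto $\mathcal C_\sigma$, with $L\ge1$.
- **(A4) Other clusters.** Each cluster $\mathcal C'\ne\mathcal C$ is disjoint from $\mathcal C_\sigma$, and $f\ge\lambda_\sigma$ on $\mathcal C'_\sigma$.

Fix a radius $0<r\le\sigma/(2d)$. Define
$$\omega=\nu_dr^d,\qquad \mathcal V=\int_{\mathcal C_\sigma}\mathbb P(B(x,r))f(x)\,dx,\qquad V_n=n(n-1)\mathcal V,$$
so that $V_n=\mathbb E\operatorname{vol}(\mathcal C_\sigma[X])$. The size of an $r$-ball relative to the cluster is measured by
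$$\mu=\frac{(\lambda_\sigma\omega)^2}{\mathcal V}\qquad\text{and}\qquad\mu_0=\frac{\lambda_\sigma^2\,\omega}{\Lambda_\sigma^2\,\nu(\mathcal C_\sigma)}\le\mu .$$
Our bounds on the cut and the mixing time will be
$$\Phi_u=9\,\frac{dr}{\sigma}\,\frac{\lambda}{\lambda_\sigma^2}\Big(\lambda_\sigma-\frac{c_0r^\gamma}{\gamma+1}\Big),\qquad \tau_u=2\cdot10^6H^2\log\frac{240}{\mu},\qquad\text{where }H=\frac{\Lambda_\sigma\,d\rho L}{\lambda_\sigma\,r}.$$
Throughout, $b$ denotes a positive constant that may depend on $\mathbb P$ and the fixed parameters, but not on $n$.

### 3.2 Consistent cluster recovery

**Theorem 1.** *Assume (A1)–(A4) and $0<r\le\sigma/(2d)$. Let $\tau\ge\tau_u$ and $\frac1{10\tau}\le\alpha\le\frac1{9\tau}$, and suppose that the condition number $\kappa=\Phi_u\tau$ satisfies $\kappa\le\mu/1100$.*

*With probability at least $1-be^{-n/b}$, there is a set $\mathcal C_\sigma[X]^g\subseteq\mathcal C_\sigma[X]$ with $\operatorname{vol}(\mathcal C_\sigma[X]^g)\ge\operatorname{vol}(\mathcal C_\sigma[X])/2$ such that the following hold for all $v\in\mathcal C_\sigma[X]^g$, all $u\in\mathcal C[X]$, and all sample points $u'$ in other clusters.*

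- *The normalized vector satisfies*
$$\frac{p_v(u)}{\deg(u)}\ge\frac{3}{4V_n},\qquad\frac{p_v(u')}{\deg(u')}\le\frac1{50V_n}. \tag{3}$$
- *If moreover $\kappa\le\mu_0/1100$, the raw vector satisfies*
$$p_v(u)\ge\frac7{10}\,\pi_*,\qquad p_v(u')\le\frac1{50}\,\pi_*,\qquad\text{where }\pi_*=\frac{\lambda_\sigma}{n\,\nu(\mathcal C_\sigma)\Lambda_\sigma^2}. \tag{4}$$

*In either case, every sweep cut with threshold strictly between the two bounds satisfies (2). Hence the algorithm, run with such a seed and such thresholds, is consistent.*

*Remark 1 (hypotheses and conclusions).* The condition on $\kappa$ is [2, (11)] with an explicit constant. The bounds (3) cover the thresholds $(1/50,1/5)/V_n$ used there. The bounds (4) imply the final display of [1], which has constants $3/5$ and $1/5$, once the factor $1/n$ omitted there is restored.

Taking $\lambda_\sigma=\inf_{\mathcal C_\sigma}f$ in (A2) gives the low noise condition of [2]. We have made the disjointness in (A4) explicit; Step 3 of [1] uses it. The bounded volume assumption of [2] is not needed.

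*Remark 2 (the condition number).* By (A.4) below, $1/\mu\le(\Lambda_\sigma/\lambda_\sigma)^2(\rho/r)^d$ and $\rho/r\ge2$. So $\tau_u$ is at most a universal constant times
$$\frac{\Lambda_\sigma^4d^3\rho^2L^2}{\lambda_\sigma^4r^2}\log^2\frac\rho r .$$
The mixing bound printed in [2] has this form, with $\Lambda_\sigma/(\lambda_\sigma^2r)$ inside the logarithm. For $d\ge2$ that logarithm depends on the unit of length and can be made to vanish, so it needs a normalization. It dominates ours when $\rho\le\Lambda_\sigma/\lambda_\sigma^2$, which is automatic for $d=1$ and can be arranged by the choice of unit for $d\ge2$.

In any case, the proof uses $\Phi_u$ and $\tau$ only as upper bounds on $\Phi(\mathcal C_\sigma[X])$ and $\tau_\infty$. Theorem 1 therefore holds with any other bounds, on the event that they are valid. This includes the sample mixing time itself, which is how [1, (A.1)] tunes $\alpha$.

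## 4 Analysis overview

Theorem 1 follows from three statements, all proved in the appendix. The first is deterministic. Let $m(u)$ be the least degree in $G$ of a neighbor of $u$.

**Lemma 1.** *Let $S$ induce a connected subgraph $\widetilde G$ of a finite graph $G$, with $|S|\ge2$, and let $2\Phi(S)\le\alpha\le1/(9\tau_\infty(\widetilde G))$. There is $S^g\subseteq S$ with $\operatorname{vol}(S^g)\ge\operatorname{vol}(S)/2$ such that, for every $v\in S^g$ and every vertex $u$ lying on no cut edge,*
$$p_v(u)\ge\frac45\widetilde\pi(u)-\frac{2\Phi(S)}{\alpha\,m(u)}\quad\text{if }u\in S,\qquad\quad p_v(u)\le\frac{2\Phi(S)}{\alpha\,m(u)}\quad\text{if }u\notin S .$$

The other two concern $G=G_{n,r}$ and $S=\mathcal C_\sigma[X]$.

**Theorem 2 (normalized cut).** *Under (A1)–(A4) and $0<r\le\sigma/(2d)$, we have $\Phi(S)\le\Phi_u$ with probability at least $1-be^{-n/b}$.*

**Theorem 3 (mixing time).** *Under the same assumptions, $\widetilde G$ is connected and $\tau_\infty(\widetilde G)\le\tau_u$ with probability at least $1-be^{-n/b}$.*

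## A Proofs

### A.1 Proof of Lemma 1

Step 1 writes PPR as a row of an inverse matrix and bounds its off-diagonal entries. Step 2 compares $G$ with $\widetilde G$. Step 3 chooses the seeds, and Step 4 bounds PPR on $\widetilde G$ from below.

**Step 1.** Put $\theta=(1-\alpha)/(2\alpha)$ and $M=(1+\theta)D-\theta A$. This matrix is symmetric and strictly diagonally dominant, so it has a symmetric inverse $\Gamma$. Equation (1) rearranges to $p_vD^{-1}M=e_v$, that is,
$$\Gamma(v,u)=p_v(u)/\deg(u).$$
For $z\ne u$, the $(z,u)$ entry of $\Gamma M=I$ gives
$$0\le\deg(u)\Gamma(z,u)=\frac{\theta}{1+\theta}\sum_{y\sim u}\frac{p_z(y)}{\deg(y)}\le\frac1{m(u)}. \tag{A.1}$$

**Step 2.** Fix $v\in S$. Let $h=\widetilde\Gamma(v,\cdot)$, and extend $h$ and $\widetilde p_v$ by zero outside $S$. For $z\in S$, let $\partial(z)$ be the number of cut edges at $z$. Since $h\widetilde M=e_v$ on $S$, we have
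$$hM=e_v+q-q',$$
where
$$q(z)=(1+\theta)\,\partial(z)h(z)\,\mathbf 1\{z\in S\},\qquad q'(z)=\theta\sum_{y\sim z}h(y)\,\mathbf 1\{z\notin S\}.$$
Both vectors are nonnegative, are supported on endpoints of cut edges, and have total mass at most
$$\ell(v):=(1+\theta)\sum_{z\in S}\partial(z)\widetilde\Gamma(v,z).$$
Multiplying by $\Gamma$ gives $h-\Gamma(v,\cdot)=q\Gamma-q'\Gamma$.

Suppose $u$ lies on no cut edge. Then $\deg(u)h(u)=\widetilde p_v(u)$ and $q(u)=q'(u)=0$. By (A.1), both $\deg(u)(q\Gamma)(u)$ and $\deg(u)(q'\Gamma)(u)$ lie in $[0,\ell(v)/m(u)]$. Hence
$$|p_v(u)-\widetilde p_v(u)|\le\ell(v)/m(u). \tag{A.2}$$

**Step 3.** By symmetry, $\sum_{v\in S}\widetilde{\deg}(v)\widetilde\Gamma(v,z)=\sum_{v\in S}\widetilde p_z(v)=1$. Since $\alpha\le1/9$, it follows that
$$\sum_{v\in S}\widetilde{\deg}(v)\,\ell(v)=(1+\theta)\operatorname{cut}(S)\le\frac{2\Phi(S)}{\alpha}\cdot\frac{\operatorname{vol}(S)}3 .$$
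Let $S^g=\{v\in S:\ell(v)\le2\Phi(S)/\alpha\}$. Markov's inequality and $\Phi(S)\le\alpha/2\le1/6$ give
$$\operatorname{vol}(S\setminus S^g)\le\widetilde{\operatorname{vol}}(S\setminus S^g)+\operatorname{cut}(S)\le\Big(\frac13+\frac16\Big)\operatorname{vol}(S).$$

**Step 4.** By (A.2), it remains to show that $\widetilde p_v\ge\frac45\widetilde\pi$. Let $R$ be the matrix with rows $\widetilde p_v$, let $\Pi$ have every row equal to $\widetilde\pi$, and let $\xi$ be the largest number with $R\ge\xi\Pi$ entrywise.

For $t=\tau_\infty(\widetilde G)$ we can write $\widetilde W^t=(\Pi+Q)/2$ with $Q$ stochastic. Also $(1-\alpha)^t\ge1-\alpha t\ge8/9$. Dropping the first $t$ terms of the series (1) yields
$$R\ge\tfrac89\,\widetilde W^tR=\tfrac49(\Pi+QR)\ge\tfrac49(1+\xi)\Pi .$$
Thus $\xi\ge\frac49(1+\xi)$, which means $\xi\ge4/5$. ∎

### A.2 Volume and sample estimates

From now on $G=G_{n,r}$ and $S=\mathcal C_\sigma[X]$. We first show that
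$$\nu(B(x,s)\cap\mathcal C_\sigma)\ge\nu_ds^d/4\qquad\text{for }x\in\mathcal C_\sigma,\ 0<s\le r. \tag{A.3}$$
Choose $y$ in the closure of $\mathcal C$ with $x\in B(y,\sigma)\subseteq\mathcal C_\sigma$. If $\|x-y\|\le s$, then $B(x,s)\subseteq B(y,\sigma)$.

Otherwise, move $x$ a distance $\delta=s/(2d)$ toward $y$, reaching $x'$. The half of $B(x',s-\delta)$ facing $y$ lies in $B(x,s)$. Its points have squared distance at most $(\sigma-\delta)^2+s^2\le\sigma^2$ from $y$, because $\delta^2\le s^2\le\sigma\delta$. Its volume is at least $\nu_ds^d/4$, because $(1-\frac1{2d})^d\ge\frac12$. This proves (A.3).

From (A.3) and (A1)–(A3) we get
$$\tfrac14\lambda_\sigma^2\,\omega\,\nu(\mathcal C_\sigma)\le\mathcal V\le\Lambda_\sigma^2\,\omega\,\nu(\mathcal C_\sigma),\qquad\nu_d\sigma^d\le\nu(\mathcal C_\sigma)=\nu(\mathcal K)\le\nu_d\rho^d. \tag{A.4}$$
In particular, $\mu_0\le\mu\le2$ and $\rho\ge2r$. All the probability we need is in the next lemma.

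**Lemma 2.** *Put $\eta=r/(6d)$. With probability at least $1-be^{-n/b}$:*

- *(a) $n\lambda_\sigma\omega/5\le\widetilde{\deg}(u)\le2n\Lambda_\sigma\omega$ for all $u\in S$;*
- *(b) $\deg(u)\ge0.99\,n\lambda_\sigma\omega$ for every sample point $u$ within distance $r$ of a cluster;*
- *(c) $0.99\,V_n\le\operatorname{vol}(S)\le1.01\,V_n$ and $\operatorname{cut}(S)\le1.01\,\mathbb E\operatorname{cut}(S)$;*
- *(d) there is a measurable map $T:\mathcal C_\sigma\to S$, defined almost everywhere, with $\|T(x)-x\|\le\eta$ and $\frac1{2n\Lambda_\sigma}\le\nu(T^{-1}(u))\le\frac2{n\lambda_\sigma}$ for all $u\in S$.*

*Proof.* Given the position of $u$, each degree is binomial with $n-1$ trials. In (a), the success probability lies in $[\lambda_\sigma\omega/4,\Lambda_\sigma\omega]$ by (A.3). In (b), it is at least $\lambda_\sigma\omega$ by (A1), (A4) and $2r\le\sigma$. Hoeffding's inequality and a union bound give both claims.

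Moving one point changes $\operatorname{vol}(S)$ and $\operatorname{cut}(S)$ by at most $2n$, and their means are fixed multiples of $n(n-1)$. So the bounded differences inequality gives (c). (A cut of mean zero vanishes almost surely.)

For (d), partition $\mathcal C_\sigma$ into finitely many Borel cells of diameter at most $\eta$, independently of $n$. Null cells almost surely contain no sample point. By Hoeffding's inequality, with the stated probability each other cell $Z$ contains between $n\mathbb P(Z)/2$ and $2n\mathbb P(Z)$ sample points. Split $Z$ into pieces of equal Lebesgue measure, one for each of these points, and let $T$ send each piece to its point. The bounds follow from (A1). ∎

The remaining arguments are deterministic on the event of Lemma 2.

### A.3 Proof of Theorem 2

We first check Kneser's inequality $\nu(\mathcal C_s)\le(s/\sigma)^d\nu(\mathcal C_\sigma)$ for $s\ge\sigma$. Take finitely many centers in $\mathcal C$ and a radius $s'>s$. Divide the union of the open $s'$-balls among the Voronoi cells, and contract each part toward its center by the factor $\sigma/s'$. By convexity each part stays in its own cell, and it lands in $\mathcal C_\sigma$. So the union has volume at most $(s'/\sigma)^d\nu(\mathcal C_\sigma)$. Let the centers increase to a dense subset of $\mathcal C$, and then let $s'\downarrow s$.

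Since $r\le\sigma/(2d)$, we obtain
$$\nu\{y:0<\operatorname{dist}(y,\mathcal C_\sigma)\le t\}\le(e^{dt/\sigma}-1)\,\nu(\mathcal C_\sigma)\le\frac{2d}{\sigma}\,t\,\nu(\mathcal C_\sigma)\qquad(0\le t\le r). \tag{A.5}$$

If $y\notin\mathcal C_\sigma$, then $B(y,r)\cap\mathcal C_\sigma$ meets no cluster, by $r<\sigma$ and (A4). Its probability is therefore at most $\lambda\omega$. By (A2), $w(t)=\lambda_\sigma-c_0t^\gamma$ is nonnegative and nonincreasing on $(0,r]$, and
$$\frac{\mathbb E\operatorname{cut}(S)}{n(n-1)}\le\lambda\omega\int_{0<\operatorname{dist}(y,\mathcal C_\sigma)\le r}w(\operatorname{dist}(y,\mathcal C_\sigma))\,dy\le\lambda\omega\,\frac{2d}{\sigma}\,\nu(\mathcal C_\sigma)\int_0^rw(t)\,dt .$$
The second inequality applies (A.5) to each superlevel set of $w$. The last integral equals $r(\lambda_\sigma-c_0r^\gamma/(\gamma+1))$, so (A.4) gives $\mathbb E\operatorname{cut}(S)\le\frac89\Phi_uV_n$. Lemma 2(c) now gives $\Phi(S)\le\Phi_u$. ∎

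### A.4 Proof of Theorem 3

We quote the Payne–Weinberger inequality [9, 10]: on a bounded open convex set of diameter $\rho$, every $h\in H^1$ satisfies $\min_c\|h-c\|_{L^2}\le(\rho/\pi)\|\nabla h\|_{L^2}$. Step 1 transfers it to $\widetilde G$, and Step 2 deduces mixing.

**Step 1.** Let $\varphi:S\to\mathbb R$, and let $\mathcal E(\varphi)$ be the sum of $(\varphi(u)-\varphi(z))^2$ over the edges of $\widetilde G$. Put $\psi=\varphi\circ T$ and
$$k(z)=\min\{1,(r-2\eta-\|z\|)_+/\eta\}.$$
With all integrals and $L^2$ norms taken over $\mathcal C_\sigma$, define
$$N(x)=\int k(x-y)\,dy,\qquad F(x)=\frac1{N(x)}\int k(x-y)\psi(y)\,dy,$$
$$a(x)=\frac1\omega\int_{\|y-x\|\le r-2\eta}|\psi(y)-\psi(x)|\,dy .$$
The kernel $k$ is $(1/\eta)$-Lipschitz and equals one on the ball of radius $r(1-\frac1{2d})$. Hence $N\ge\omega/8$ on $\mathcal C_\sigma$ by (A.3), and $F$ is $C^1$ near $\mathcal C_\sigma$. Almost everywhere on $\mathcal C_\sigma$ we have $|F-\psi|\le8a$, and therefore
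$$\|\nabla F(x)\|=\Big\|\frac1{N(x)}\int\nabla k(x-y)\,(\psi(y)-F(x))\,dy\Big\|\le\frac8\eta\big(a(x)+8a(x)\big)=\frac{432\,d}{r}\,a(x).$$

Apply the Payne–Weinberger inequality to $F\circ g$ on the interior of $\mathcal K$. Since $g$ is $L$-Lipschitz and preserves measure, some constant $c$ satisfies $\|F-c\|_{L^2}\le(\rho L/\pi)\|\nabla F\|_{L^2}$. Using $d\rho L/r\ge2$, we get
$$\|\psi-c\|_{L^2}\le8\|a\|_{L^2}+\|F-c\|_{L^2}\le142\,\frac{d\rho L}r\,\|a\|_{L^2}.$$

If $\|x-y\|\le r-2\eta$, then $T(x)$ and $T(y)$ are equal or adjacent. So Cauchy–Schwarz and Lemma 2(a),(d) give
$$\|a\|_{L^2}^2\le\frac{2\,\mathcal E(\varphi)}\omega\Big(\frac2{n\lambda_\sigma}\Big)^2,\qquad\sum_{u\in S}\widetilde{\deg}(u)(\varphi(u)-c)^2\le4n^2\Lambda_\sigma^2\omega\,\|\psi-c\|_{L^2}^2 .$$
Combining these three inequalities,
$$\sum_{u\in S}\widetilde{\deg}(u)(\varphi(u)-c)^2\le32\cdot142^2H^2\,\mathcal E(\varphi).$$
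Thus $\widetilde G$ is connected. The degree-weighted Dirichlet form of the lazy walk is $\mathcal E/2$, so the nontrivial eigenvalues of $\widetilde W$ lie in $[0,1-1/t_0]$, where $t_0=1.3\cdot10^6H^2$.

**Step 2.** Let $P=\widetilde D^{-1}\widetilde A$, and let $\widetilde D_{\min}$ be the least degree in $\widetilde G$. Write
$$\widetilde W^2=\tfrac14I+\tfrac34J,\qquad J=(2P+P^2)/3 .$$
The matrix $J$ is stochastic and reversible with respect to $\widetilde\pi$, and its entries are at most $1/\widetilde D_{\min}$. So $j_v=J(v,\cdot)/\widetilde\pi$ has $\widetilde\pi$-mean one, and by Lemma 2(a),(c),
$$\|j_v-1\|_{\widetilde\pi}^2\le\max_uj_v(u)\le\operatorname{vol}(S)/\widetilde D_{\min}^2\le26/\mu .$$
For $t=\lceil t_0\log(240/\mu)\rceil$, reversibility and Step 1 give
$$\frac{(J\widetilde W^tJ)(v,u)}{\widetilde\pi(u)}=1+\big\langle j_v-1,\ \widetilde W^t(j_u-1)\big\rangle_{\widetilde\pi}\ge1-\frac{26}\mu e^{-t/t_0}\ge\frac89 .$$
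Therefore $\widetilde W^{t+4}(v,u)\ge\frac9{16}(J\widetilde W^tJ)(v,u)\ge\widetilde\pi(u)/2$. Finally, $t+4\le\tau_u$. ∎

### A.5 Proof of Theorem 1

By Theorems 2 and 3,
$$\alpha\le\frac1{9\tau_\infty(\widetilde G)}\qquad\text{and}\qquad\frac{2\Phi(S)}\alpha\le20\kappa\le\frac\mu{55}<1 .$$
So Lemma 1 applies. Take $\mathcal C_\sigma[X]^g=S^g$.

No point of a cluster lies on a cut edge. For $\mathcal C$ this follows from $r<\sigma$. For the other clusters, note that $\mathcal C_\sigma\setminus\mathcal C$ is nonempty and meets no cluster, so $\lambda_\sigma\le\lambda$. Then (A2) and (A4) place all their points at distance more than $\sigma$ from $\mathcal C_\sigma$.

By Lemma 2(b), every sample point $z$ in a cluster has $\deg(z)\ge0.99\,n\lambda_\sigma\omega$ and $m(z)\ge0.99\,n\lambda_\sigma\omega$. Hence $\deg(z)m(z)\ge0.98\,\mu V_n$, and
$$\frac{2\Phi(S)}{\alpha\,m(z)\deg(z)}\le\frac1{50V_n}.$$
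For $u\in\mathcal C[X]$ we also have $\widetilde\pi(u)/\deg(u)=1/\widetilde{\operatorname{vol}}(S)\ge1/(1.01\,V_n)$. Since $0.8/1.01-0.02>3/4$, Lemma 1 gives (3).

If $\kappa\le\mu_0/1100$, then (3), (A.4) and Lemma 1 give
$$p_v(u)\ge\frac34\cdot\frac{0.99\,n\lambda_\sigma\omega}{n^2\Lambda_\sigma^2\,\omega\,\nu(\mathcal C_\sigma)}\ge\frac7{10}\pi_*,\qquad p_v(u')\le\frac{\mu_0}{55\cdot0.99\,n\lambda_\sigma\omega}\le\frac1{50}\pi_* .$$
This is (4). A threshold strictly between either pair of bounds keeps all of $\mathcal C[X]$ and excludes every other cluster, which is (2). ∎
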